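# For Behavioral Correlated Equilibrium, Optimal Safe Resolving Is Harder Than Solving the Whole Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame resolving is meant to be a cheap substitute for solving a game. Ling and Fang (2022) developed it for extensive-form correlated equilibrium (EFCE) in two-player games without chance, and proposed extending it to hindsight-rational equilibria. We show that in the same games this extension makes resolving the harder task. A welfare-optimal *behavioral correlated equilibrium* (BCE) of the whole game can be found in polynomial time. We prove that (i) deciding whether any exactly safe BCE refinement improves on the blueprint is EXP-complete, even for an uncorrelated blueprint and one subgame of depth two; (ii) the same holds for the original form of EFCE, in which deviators keep receiving recommendations, if the blueprint is a mixture of uncorrelated profiles; and (iii) for payoffs in $[0,1]$, a BCE blueprint with incentive margin $s\le 1/2$ outside the subgames, and tolerated exploitability $\varepsilon$, a polynomial-time resolver obtains a share $(s+\varepsilon)/(1+s)$ of the best safe welfare gain. No larger constant share is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

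## 1 Introduction

A mediator in a sequential game must decide what to tell a player who has disobeyed it. Most algorithms for EFCE assume that it falls silent. In the original definition of von Stengel and Forges (2008), the recommendations keep coming. In a BCE, the equilibrium associated with hindsight rationality (Morrill et al. 2021a,b), they keep coming and must remain worth following. When the whole game is solved at once, the choice matters little. All three conventions support the same outcomes, and in two-player games without chance all three can be optimized in polynomial time (Zhang and Sandholm 2024).

Large games are often played by *subgame resolving* instead. The mediator follows a fixed blueprint until play enters a subgame, and only then computes better recommendations. Ling and Fang (2022) showed how to do this *safely*, that is, without damaging the players' incentives, for a mediator that falls silent. They name hindsight-rational equilibria as the next target. The equivalence of outcomes suggests that the extension should be routine.

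We show that it is not. First, once recommendations continue after a deviation, it is EXP-complete to decide whether an exactly safe refinement can gain anything (Table 1). Since $\mathrm P\ne\mathrm{EXP}$, this separation between resolving and solving is unconditional. Second, we determine what can be recovered for BCE when the blueprint has slack or safety is approximate. A simple damped resolver obtains an explicit share of the best gain, and improving on that share is NP-hard.

| Equilibrium | Optimizing the whole game | Improving an independent blueprint | Improving a mixture blueprint |
|---|---|---|---|
| EFCE | P | P | P |
| Full EFCE | P | P | **EXP-complete** |
| BCE | P | **EXP-complete** | **EXP-complete** |

*Table 1: Two-player games without chance, with exact safety. The first column of results is known. The other two are Theorems 1 and 2.*

## 2 Background and Related Work

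Throughout, $\mathcal G$ is a game between $P_1$ and $P_2$ with perfect recall and no chance moves, given as an explicit tree with rational payoffs. *Welfare* is the sum of the two payoffs. We write $\sigma(I)$ for the sequence of a player's own actions leading to her information set (infoset) $I$, and $\sigma_i(z)$ for the sequence of $P_i$ leading to a leaf $z$.

A *pure profile* $x=(x_1,x_2)$ selects an action at every infoset, including those that its earlier choices rule out. We say that $x_i$ *plays* a sequence if it selects every action in it. The mediator draws $x$ from a public distribution $\pi$ and reveals $x(I)$ to the player who arrives at $I$.

### Three Correlated Equilibria

The *view* at $I$ is the list of recommendations at the player's own infosets on the way to $I$, including $I$. A *behavioral deviation* $\phi$ chooses each action as a function of the current infoset and view.

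Let $R_I$ be the event that the opponent's part of $x$ is consistent with some node of $I$. By perfect recall this node is unique. The *gain of $\phi$ at $I$* is the payoff from using $\phi$ from that node onward, minus the payoff from obeying from that node onward. The opponent obeys in both cases. Outside $R_I$ the gain is zero.

**Definition 1** (Equilibria, in the terminology of Zhang and Sandholm 2024). A distribution $\pi$ is

- a *full EFCE* if no behavioral deviation raises a player's expected payoff;
- an *EFCE* if this holds for the deviations that ignore all recommendations after the first disobeyed one;
- a *BCE* if every behavioral deviation has nonpositive expected gain at every infoset.

**Definition 2** (Exploitability). Suppose the event "$R_I$ holds and the view at $I$ is $o$" has positive probability. Then $\delta(\pi;I,o)$ is the largest expected gain at $I$, conditional on this event, of a behavioral deviation that disobeys at $(I,o)$.

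Splitting a deviation according to where it first disobeys shows that $\pi$ is a BCE exactly when all $\delta(\pi;I,o)\le0$. It also shows that every BCE is a full EFCE, and hence an EFCE.

**Solving the whole game.** The *correlation plan* of $\pi$ lists the probabilities $\xi[\sigma_1,\sigma_2]$ that $x_1$ plays $\sigma_1$ and $x_2$ plays $\sigma_2$. It covers the pairs in which one sequence is empty or the two final infosets meet a common path. We use two published results.

- **(F1)** (von Stengel and Forges 2008.) Correlation plans form a polytope with a polynomial-size linear description. In particular, each plan can be decomposed into pure profiles in polynomial time. The EFCE condition consists of one constraint for each *trigger* $\sigma^!=(I,a)$ of each $P_i$: obeying $\sigma^!$ must be at least as good as every fixed continuation that starts with another action at $I$. This constraint has a polynomial-size linear formulation in the leaf probabilities and the numbers $\xi[\sigma^!,\sigma_{-i}(z)]$ for leaves $z$ below $I$.
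- **(F2)** (Zhang and Sandholm 2024, Theorems 3.2 and 5.3.) An EFCE given as an explicit mixture of pure profiles can be converted in polynomial time into a BCE with the same distribution over leaves.

Together they give the first column of Table 1.

### Subgames

A *subgame* is a set of nodes that is closed under taking descendants and splits no infoset. We are given disjoint subgames, and the remaining nodes form the *trunk*.

**Earlier work.** Safe resolving was developed for zero-sum games (Burch, Johanson, and Bowling 2014; Brown and Sandholm 2017), and later for Stackelberg equilibria (Ling and Brown 2021) and EFCE (Ling and Fang 2022). Li and Huang (2026) give safety certificates for uncorrelated multiplayer play.

The closest lower bounds concern optimizing over a whole game. Optimal EFCE is NP-hard with chance moves (von Stengel and Forges 2008). Cheval et al. (2025) prove NP-hardness for agent-form correlated equilibria in two-player games without chance, and PSPACE-hardness for normal-form correlated equilibria with chance and many players. Our bounds concern equilibria whose whole-game problem is easy.

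## 3 Subgame Resolving with Continuing Recommendations

**Definition 3** (Blueprints and refinements). A *blueprint* $\pi_0$ is an explicitly listed mixture of behavioral strategy profiles. It is *independent* if the mixture has one component, so that all recommendations are drawn independently. A *refinement* is a distribution $\pi$ under which the vector $\tau$ of trunk recommendations has the same law as under $\pi_0$.

Both blueprints in Ling and Fang's experiments are independent. Their refinements preserve the trunk entries of the correlation plan. A plan omits what a player is told after disobeying, so Definition 3 refers to the recommendations themselves.

A *resolver* is a randomized algorithm that receives the game, the blueprint, $\tau$, and the name of the subgame entered. It returns recommendations for that subgame's infosets. It may toss coins with rational biases, and it does not see the players' hidden actions.

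**Definition 4** (Safety and best gain). Fix one of the three equilibrium notions, and let $\pi_0$ be an equilibrium of that kind. A refinement is *safe* if it is one too. The *best gain* $\Delta\ge0$ is the largest increase in expected welfare over $\pi_0$ achieved by a safe refinement.

For an EFCE blueprint, this is Ling and Fang's safety condition. Returning the blueprint is always safe, so the question is how much of $\Delta$ can be collected. Ling and Fang optimize subject to sufficient conditions for safety and do not claim to reach $\Delta$. For EFCE it can be reached, if one is willing to process all subgames together.

**Theorem 1** (Tractable cases). *A safe refinement with gain $\Delta$ can be computed and sampled in polynomial time for EFCE with any equilibrium blueprint, and for full EFCE with an independent equilibrium blueprint.*

This is a modest consequence of (F1). All proofs are in the appendices.

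## 4 Exactly Safe Resolving Is EXP-Complete

**Theorem 2** (Exact resolving). *Deciding whether $\Delta>0$ is EXP-complete in each of the following settings:*

- **(A)** *BCE, with an independent blueprint that reaches every trunk infoset with positive probability;*
- **(B)** *full EFCE, with a mixture blueprint.*

*In both settings it is EXP-hard to distinguish $\Delta=0$ from $\Delta\ge1/2$, even with payoffs in $[-1,2]$ and a single subgame in which every play lasts at most two moves.*

**Corollary 1.** *In either setting, consider an exactly safe method that achieves a positive gain whenever $\Delta\ge 1/2$. It cannot be a deterministic polynomial-time algorithm that outputs the correlation plan of its refinement. If it is a resolver with polynomial worst-case time, then $\mathrm{EXP}=\mathrm{NP}$. If it is a resolver with polynomial space, then $\mathrm{EXP}=\mathrm{PSPACE}$.*

The idea is that a player who walks down a chain of $n$ infosets can collect $n$ random bits. Safety must hold conditionally on each of the $2^n$ possible strings. With two chains, the resolver is choosing a $2^n\times2^n$ table subject to constraints on every row and column. Such tables can encode exponentially long computations.

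**Definition 5** (Rewriting systems). A *rewriting system* has a length $n$, a list $\mathcal R$ of rules, and three lists $T_0,T_1,T_2$ of *tests* $t:\mathcal R\to\{-1,0,1\}$. There are two kinds of rule.

- A *local* rule has a window $W\subseteq[n]$ and patterns $p^1,p^2\in\{0,1\}^W$. It *matches* a pair $(q^1,q^2)$ of $n$-bit strings if each $q^k$ equals $p^k$ on $W$ and the strings agree outside $W$.
- A *free* rule matches every pair.

A *flow* is a nonnegative function $\nu(q^1,q^2,\rho)$ that vanishes unless $\rho$ matches $(q^1,q^2)$. It is *full* if $\sum_\rho\nu(q^1,q^2,\rho)=4^{-n}$ for every pair. It is *balanced* if

$$\sum_{q^1,q^2,\rho}\nu(q^1,q^2,\rho)\,t(\rho)=0\qquad(t\in T_0),$$

$$\sum_{q^1,q^2,\rho\,:\;q^k=q}\nu(q^1,q^2,\rho)\,t(\rho)=0\qquad(k\in\{1,2\},\ t\in T_k,\ q\in\{0,1\}^n).$$

**Lemma 1.** *For each $L\in\mathrm{EXP}$ there is a polynomial-time map from words $w$ to rewriting systems of polynomial length such that a full balanced flow exists if $w\in L$, and only the zero flow is balanced if $w\notin L$.*

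Simulating alternation by local rules is familiar from probabilistic planning (Littman 1997). The bets used below resemble the doubt gadgets of Cheval et al. (2025).

**The subgame.** In both games, $P_2$ always receives $0$, and the subgame is a union of *calls*. In a call, $P_2$ chooses $\rho\in\mathcal R\cup\{\bot\}$ at one infoset shared by all calls. If the call has an *index* $\ell\in[n]$, she is then told $\ell$ and chooses a bit $\alpha_\ell$. A pure strategy therefore determines $\rho$ and a string $\alpha\in\{0,1\}^n$.

Put $g=\mathbf 1[\rho\neq\bot]$, and put $t(\bot)=0$ for every test. For local $\rho$, let $\alpha^k$ be $\alpha$ with $p^k$ written over the window. Say that $P_2$ *contradicts* $(k,\ell,b)$ if $\rho$ is local and $\alpha^k_\ell\ne b$. The definitions give the following.

> **(M)** If $\rho\in\mathcal R$ and $P_2$ contradicts no triple $(k,\ell,q^k_\ell)$, then $\rho$ matches $(q^1,q^2)$. Conversely, if $\rho$ matches $(q^1,q^2)$ and $\alpha=q^1$, then she contradicts none of these triples.

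**(A) An independent blueprint.** Only $P_1$ moves in the trunk. At the root he can enter chain $k\in\{1,2\}$, which consists of infosets $I_{k,1},\dots,I_{k,n},E_k$ joined by an action *next*. All his other actions lead to calls and pay him as follows, where $a_\ell=(n+1-\ell)/n$.

| Infoset | Action | Payoff to $P_1$ |
|---|---|---|
| root | *bet* $\pm t$, for $t\in T_0$ | $g\pm t(\rho)$ |
| $I_{k,\ell}$ | *cash* | $a_\ell g$ |
| $I_{k,\ell}$ | bit $b\in\{0,1\}$ (a call with index $\ell$) | $0$ if $P_2$ contradicts $(k,\ell,b)$, otherwise $a_\ell g$ |
| $E_k$ | *quit* | $0$ |
| $E_k$ | *bet* $\pm t$, for $t\in T_k$ | $\pm t(\rho)$ |

The blueprint recommends a uniformly random chain at the root. Its recommendation $r^k_\ell$ at $I_{k,\ell}$ is *next* with probability $1/(4n)$, and a uniform bit otherwise. It recommends *quit* at $E_k$. To $P_2$ it recommends $\bot$ and zero bits.

**(B) A mixture blueprint.** A full EFCE does not require later recommendations to be good advice, so we need another way to tie $\alpha$ to the recommended bits. Now $P_2$ first makes a hidden trunk move

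$$c\in\{*\}\cup\big(\{1,2\}\times[n]\times\{0,1\}\big).$$

The trunk infosets of $P_1$ are as in (A). We remove *cash*, add *quit* at the root, and add actions *audit*$(\ell,b)$ at each $E_k$.

If $c=*$, every final action of $P_1$ leads to a call and pays him $g$ plus a *score*. The score is $0$ for *quit* and for bits, and $\pm t(\rho)$ for a bet. The action *audit*$(\ell,b)$ at $E_k$ leads to a call with index $\ell$. It scores $1/(2n)$ if $P_2$ contradicts $(k,\ell,b)$, and $0$ otherwise.

If $c\ne*$, every final action ends the game and pays just its score. The score is $-1$ for *audit*$(\ell,b)$ at $E_k$ when $c=(k,\ell,1-b)$, and $0$ in all other cases.

The blueprint has one component for each $c$. The component $*$ has weight $1/2$, and each other component has weight $1/(8n)$. All recommend *quit* at the root and at $E_k$, and $\bot$ and zero bits in the subgame. The recommendations $r^k_\ell$ are independent uniform bits, except that component $(k,\ell,b)$ fixes $r^k_\ell=b$.

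## 5 Resolving with a Margin or a Tolerance

The proof of Theorem 2 uses events of exponentially small probability, so it says nothing about approximate safety. We now allow both approximation and slack. In this section the equilibrium notion is BCE, and all payoffs lie in $[0,1]$.

**Definition 6** (Margin and tolerance). A BCE blueprint has *margin* $s\ge0$ if $\delta(\pi_0;I,o)\le-s$ for all $(I,o)$ with $I$ in the trunk. A refinement $\pi$ is *$\varepsilon$-safe* if $\delta(\pi;I,o)\le\varepsilon$ for all $(I,o)$. For rational $s,\varepsilon\in[0,1]$, put

$$\lambda=\frac{s+\varepsilon}{1+s}.$$

Every BCE blueprint has margin $0$. As before, $\Delta$ is the best exactly safe gain.

> **Algorithm 1: Damped resolving, on entering subgame $j$**
> 1. With probability $1-\lambda$, return recommendations drawn from $\pi_0$ conditional on $\tau$.
> 2. Otherwise, maximize welfare in subgame $j$ subject only to the constraints of the triggers inside it. Draw a draft profile from the solution.
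> 3. At each infoset of the subgame that a player can reach only by disobeying, replace the draft action by a best response. Return the result.

Step 3 adapts the conversion behind (F2) so that it leaves the trunk untouched.

**Theorem 3** (Damped resolving). *Given a BCE blueprint with margin $s$, Algorithm 1 runs in polynomial time and optimizes only in the subgame entered. Its refinement is $\varepsilon$-safe and gains at least $\lambda\Delta$.*

**Theorem 4** (The share is optimal). *Fix rationals $s\in[0,1/2]$, $\varepsilon\in[0,1)$ and $\eta>0$. For games of constant depth with one subgame and a deterministic BCE blueprint of margin $s$, it is NP-hard to distinguish the following cases:*

1. *some deterministic, exactly safe refinement gains $1$;*
2. *every $\varepsilon$-safe refinement gains at most $\lambda+\eta$.*

*Hence no polynomial-time $\varepsilon$-safe resolver guarantees a constant share of $\Delta$ larger than $\lambda$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

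The depth depends only on $s$, $\varepsilon$ and $\eta$. Case 2 uses only deviations that replace one recommended action by another. Theorem 4 therefore also holds for weaker deviation classes, provided they contain these deviations and gains are measured at every infoset.

## 6 Conclusion

Three conventions that are interchangeable for solving a game behave very differently for resolving it. The conversions between them rewrite the recommendations that follow a deviation, and a resolver cannot rewrite the ones in the trunk. An efficient, exactly safe extension of Ling and Fang's method to BCE must therefore miss large improvements on some games. With slack or approximation, damping attains the best worst-case share for margins up to $1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We have shown only NP-hardness for the approximate problem, and its exact complexity with randomized blueprints remains open.

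## References

Arora, S.; Lund, C.; Motwani, R.; Sudan, M.; and Szegedy, M. 1998. Proof verification and the hardness of approximation problems. *JACM* 45(3).

Brown, N.; and Sandholm, T. 2017. Safe and nested subgame solving for imperfect-information games. *NeurIPS*.

Burch, N.; Johanson, M.; and Bowling, M. 2014. Solving imperfect information games using decomposition. *AAAI*.

Chandra, A.; Kozen, D.; and Stockmeyer, L. 1981. Alternation. *JACM* 28(1).

Cheval, V.; Horn, F.; Paul, S.; and Shirmohammadi, M. 2025. On the complexity of the optimal correlated equilibria in extensive-form games. arXiv:2507.11509.

Feige, U. 1998. A threshold of ln n for approximating set cover. *JACM* 45(4).

Halperin, E.; and Krauthgamer, R. 2003. Polylogarithmic inapproximability. *STOC*.

Li, B.; and Huang, L. 2026. Safe subgame resolving in multiplayer games. arXiv:2611.25981.

Ling, C. K.; and Brown, N. 2021. Safe search for Stackelberg equilibria in extensive-form games. *AAAI*.

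Ling, C. K.; and Fang, F. 2022. Safe subgame resolving for extensive form correlated equilibrium. *AAAI*. arXiv:2212.14317.

Littman, M. 1997. Probabilistic propositional planning: Representations and complexity. *AAAI*.

Morrill, D.; D'Orazio, R.; Sarfati, R.; Lanctot, M.; Wright, J.; Greenwald, A.; and Bowling, M. 2021a. Hindsight and sequential rationality of correlated play. *AAAI*.

Morrill, D.; D'Orazio, R.; Lanctot, M.; Wright, J.; Bowling, M.; and Greenwald, A. 2021b. Efficient deviation types and learning for hindsight rationality in extensive-form games. *ICML*.

von Stengel, B.; and Forges, F. 2008. Extensive-form correlated equilibrium: Definition and computational complexity. *Mathematics of Operations Research* 33(4).

Zhang, B. H.; and Sandholm, T. 2024. On the outcome equivalence of extensive-form and behavioral correlated equilibria. *AAAI*. arXiv:2402.05245.

## A Proof of Theorem 1

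**EFCE.** An *exit* is a trunk leaf or the first subgame node on a path. Let $h(\tau)$ be the exit reached by obedient play, and put $p_h=\Pr[h(\tau)=h]$. Let $\mathcal G_h$ be the subtree at $h$, with the inherited infosets. For each exit with $p_h>0$, take as variables

- a correlation plan $\xi_h$ of $\mathcal G_h$, and
- for each $i$, a sequence-form strategy $y^i_h$ of $\mathcal G$, standing for $\Pr[x_i\text{ plays }\sigma\mid h(\tau)=h]$.

Require $y^i_h$ to agree with the blueprint's conditional probabilities on trunk sequences, and with the marginal of $\xi_h$ on the sequences of $\mathcal G_h$. The blueprint probabilities involved only ask that listed infosets receive listed actions, so they can be computed in polynomial time. Every refinement yields feasible variables by conditioning on $h(\tau)=h$.

Conversely, take feasible variables. Draw $\tau$ and put $h=h(\tau)$. Draw the recommendations at infosets meeting $\mathcal G_h$ from a decomposition of $\xi_h$. Draw those at all other subgame infosets independently, using the behavioral form of $y^i_h$. This is a refinement, and its conditional plan on $\mathcal G_h$ is $\xi_h$.

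It also satisfies $\Pr[x_i\text{ plays }\sigma\mid h(\tau)=h]=y^i_h[\sigma]$. For trunk sequences and sequences of $\mathcal G_h$, this is the imposed constraint. For the others it follows by induction on the length of $\sigma$, because the last action is drawn independently.

It remains to express the quantities in (F1). A leaf $z$ below an exit $h$ has probability $p_h\,\xi_h[\sigma_1(z),\sigma_2(z)]$, with sequences restricted to $\mathcal G_h$. Let $\sigma^!=(I,a)$ be a trigger of $P_i$ with $I$ above $z$. If $x_i$ plays $\sigma^!$ and $x_{-i}$ plays $\sigma_{-i}(z)$, then obedient play reaches the node of $I$ above $z$ and takes $a$. Hence

$$\xi[\sigma^!,\sigma_{-i}(z)]=\begin{cases}p_h\,\xi_h[\sigma^!,\sigma_{-i}(z)]&\text{if $I$ is in a subgame,}\\[2pt] \sum_{h'\text{ below }(I,a)}p_{h'}\,y^{-i}_{h'}[\sigma_{-i}(z)]&\text{if $I$ is in the trunk.}\end{cases}\tag{1}$$

Terms belonging to exits of probability zero vanish. All these expressions are linear, so a polynomial-size linear program finds the best EFCE refinement.

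**Full EFCE.** Let $\pi_0$ be independent, and draw $x$ from the best EFCE refinement. At each infoset $I$ whose owner does not play $\sigma(I)$, redraw the action independently from the blueprint.

This changes neither the sequences played nor the welfare. It also preserves the law of $\tau$: conditional on the trunk sequences played, an independent blueprint already draws the remaining trunk actions in this way. After disobeying, a player now sees only fresh noise. Each behavioral deviation is thus a mixture of EFCE deviations, and the result is a full EFCE. It is optimal because every full EFCE is an EFCE. ∎

## B Proof of Lemma 1

EXP equals alternating polynomial space (Chandra, Kozen, and Stockmeyer 1981). Take an alternating machine for $L$ with one binary tape of polynomial length, whose head cannot leave the tape. We may assume that every configuration is existential or universal and has two successors, possibly equal, labeled $0$ and $1$. We may also assume that halting configurations are their own successors and that there is a single accepting configuration $C_{\rm acc}$.

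Let $C_0$ be the initial configuration on $w$. Choose a polynomial $m$ such that $2^m-1$ is at least the number of configurations. Then $w\in L$ exactly when the existential player can force the machine to be in $C_{\rm acc}$ at time $2^m-1$.

**Rules.** A string consists of a control field (state and head position), the tape, and an $m$-bit clock. Let $n$ be its length.

- There is a *step* rule for each state, head position, scanned bit, successor label, and $e\in\{0,\dots,m-1\}$. Its window is the control field, the scanned cell, and the lowest $e+1$ clock bits. It performs the transition and changes those clock bits from $01^e$ to $10^e$.
- The *reset* rule has window $[n]$ and rewrites $(C_{\rm acc},1^m)$ to $q_0=(C_0,0^m)$.
- The *identity* rule is local with an empty window.
- There are $2n$ free rules $f_1,\dots,f_{2n}$.

Call the step and reset rules *moves*. A configuration whose clock is below $2^m-1$ admits exactly one step rule for each successor label, and that rule increases the clock by one.

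**Tests.** Both $T_1$ and $T_2$ contain $\mathbf 1[\text{move}]-\mathbf 1[\text{identity}]$. These two tests say that the mass of moves leaving $q$ and the mass of moves entering $q$ both equal $\nu(q,q,\text{identity})$. Call this number the *throughput* of $q$.

The list $T_1$ also contains the test that is $+1$ on universal steps labeled $0$, is $-1$ on universal steps labeled $1$, and is $0$ elsewhere. It says that a universal configuration divides its outflow equally.

For each $e\in[2n]$, the list $T_0$ contains

$$\mathbf 1[\rho=f_e]-\mathbf 1[\rho\text{ is local or }\rho\in\{f_1,\dots,f_{e-1}\}].$$

If the local rules have total mass $M$, these tests say exactly that each $f_e$ has mass $2^{e-1}M$.

**The case $w\in L$.** Start at $q_0$. Follow a winning existential strategy, make universal choices uniformly, and finish with the reset. Give each move its expected number of uses in this random closed walk. Give the identity at $q$ the mass of the moves leaving $q$. The tests in $T_1$ and $T_2$ now hold.

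Scale the flow so that $M=4^{-n}$. Each pair then carries mass at most $4^{-n}$. Raise its mass to exactly $4^{-n}$ with free rules, giving $f_e$ the fraction $2^{e-1}/(4^n-1)$ of the amount added. The total added is $1-4^{-n}$, so $f_e$ has mass $2^{e-1}M$. The flow is full and balanced.

**The case $w\notin L$.** Suppose $\nu\ne0$ is balanced. The tests in $T_0$ give $M>0$, so some string has positive throughput. From there we can follow moves of positive mass forever. Every step increases the clock, so the reset is eventually used, and $q_0$ has positive throughput.

Call a clocked configuration *losing* if the existential player cannot force $(C_{\rm acc},1^m)$ from it by steps. Then $q_0$ is losing. Among the losing strings of positive throughput, take $q$ with the largest clock.

If that clock is $1^m$, no move leaves $q$, which is a contradiction. Otherwise, if $q$ is existential, all its successors are losing and one receives positive mass. If $q$ is universal, some successor is losing and both receive positive mass. Either way we obtain a losing string of positive throughput with a larger clock, again a contradiction. ∎

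## C Proofs of Theorem 2 and Corollary 1

**Membership.** Use one variable for each pure profile. The refinement condition is linear. The value of the best behavioral deviation is given by backward induction over the exponentially many pairs $(I,o)$, and each maximum can be replaced by linear upper bounds. So $\Delta$ is the value of a linear program of exponential size.

For hardness, apply the constructions of Section 4 to the system from Lemma 1. Both games have polynomial size and perfect recall. Since $P_2$ is indifferent, only the incentives of $P_1$ matter, and welfare is his payoff. At each of his infosets, $R_I$ holds surely.

### Game (A)

Against $\bot$ all payoffs are zero. The blueprint is therefore a BCE with welfare $0$. It reaches every trunk infoset with positive probability.

**If $w\in L$, then $\Delta\ge1/2$.** Let $\nu$ be full and balanced. If some $r^k_\ell$ is *next*, recommend $\bot$. Otherwise draw $\rho$ with probability $4^n\nu(r^1,r^2,\rho)$ and set $\alpha=r^1$.

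Fix an infoset of $P_1$. Let $a=1$ if it is the root, $a=a_\ell$ if it is $I_{k,\ell}$, and $a=0$ if it is $E_k$. By (M), obeying from there pays exactly $ag$. Any other continuation pays at most $ag$, plus a term $\pm t(\rho)$ if it ends in a bet.

Whether a given bet is placed is determined by the view at that bet's infoset. Conditional on any such view, $t(\rho)$ has mean zero. Indeed, $\rho=\bot$ if the view contains *next*, and otherwise the mean is a multiple of the corresponding sum in Definition 5. So no deviation has positive expected gain, and the refinement is a BCE. Its welfare is

$$\Pr[g=1]=\Big(1-\frac1{4n}\Big)^{2n}\ge\frac12.$$

**If $w\notin L$, then $\Delta=0$.** Let $\pi$ be a BCE refinement. Inside the chains it recommends only bits, *next* and *quit*. Obeying from $I_{k,\ell}$ therefore pays at most $a_\ell g$ on every profile in its support. It pays strictly less if $g=1$ and $r^k_\ell$ is either *next* or a bit that $P_2$ contradicts.

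Deviating to *cash* pays $a_\ell g$, so these events have probability zero. By (M), almost surely $g=1$ implies that $r^1,r^2$ are bit strings matched by $\rho$. Hence

$$\nu(q^1,q^2,\rho')=\Pr[r^1=q^1,\ r^2=q^2,\ \rho=\rho']\qquad(\rho'\in\mathcal R)$$

is a flow, and obeying from the root pays $g$ almost surely.

Consider the deviations "bet $\pm t$" at the root and "bet $\pm t$ if $r^k=q$, otherwise quit" at $E_k$. Their expected gains are plus and minus the sums in Definition 5. So $\nu$ is balanced, and Lemma 1 gives $\nu=0$. Thus $g=0$ almost surely, and the welfare is $0$.

### Game (B)

The term $g\cdot\mathbf 1[c=*]$ in the payoff does not depend on the actions of $P_1$, so only scores affect his incentives. Obeying from any infoset scores $0$. Against $\bot$ no score is positive, so the blueprint is a BCE with welfare $0$.

In every refinement,

$$\Pr[c=*,\,r^k=q]=2^{-n-1},\qquad \Pr[c=(k,\ell,1-b),\,r^k=q]=\frac{2^{-n-1}}{2n}\,\mathbf 1[q_\ell\ne b].$$

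Consider the deviation that walks to $E_k$, plays *audit*$(\ell,b)$ if $r^k=q$, and quits otherwise. Its expected score is

$$\frac{2^{-n-1}}{2n}\Big(\Pr\big[P_2\text{ contradicts }(k,\ell,b)\mid c=*,\,r^k=q\big]-\mathbf 1[q_\ell\ne b]\Big).\tag{2}$$

**If $w\in L$, then $\Delta\ge1/2$.** When $c=*$, draw $\rho$ with probability $4^n\nu(r^1,r^2,\rho)$ from a full balanced flow, and set $\alpha=r^1$. Otherwise recommend $\bot$. Conditional on any view, bets have mean score zero by balance. Audits have nonpositive mean score by (2) and (M). This is a BCE, hence a full EFCE, and its welfare is $1/2$.

**If $w\notin L$, then $\Delta=0$.** In a full EFCE refinement, (2) is nonpositive. Take $b=q_\ell$. Then, on $c=*$, almost surely $P_2$ contradicts no triple $(k,\ell,r^k_\ell)$. By (M), the law of $(r^1,r^2,\rho)$ restricted to the event $\{c=*,\,g=1\}$ is a flow.

The bets at the root, and the deviations that walk to $E_k$ and bet only if $r^k=q$, force this flow to be balanced. So it is zero, and the welfare $\Pr[c=*,\,g=1]$ is $0$. ∎

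### Corollary 1

A correlation plan determines welfare. A deterministic algorithm of the stated kind would therefore place every $L\in\mathrm{EXP}$ in P, contradicting the time hierarchy theorem.

For a resolver, the proofs above show that $w\in L$ exactly when some run of positive probability recommends $\rho\ne\bot$. Here $\tau$ ranges over the blueprint's support, with $c=*$ in game (B). Guessing $\tau$ and the run places $L$ in NP under the time bound. Under the space bound it places $L$ in nondeterministic polynomial space, which equals PSPACE. ∎

## D Proof of Theorem 3

We use the notation of Appendix A. We first build a refinement $\pi^*$ that gains at least $\Delta$ and has $\delta(\pi^*;I,o)\le0$ at all subgame infosets.

**The draft.** For each subgame $j$, maximize its contribution to welfare over the plans $\xi_h$ of its exits, subject to the constraints of the triggers in $j$. By (1), this linear program involves no other subgame. Every safe refinement, including the blueprint, gives a feasible solution.

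Draw $\tau$, and draw the actions at infosets meeting $\mathcal G_{h(\tau)}$ from a decomposition of the optimal $\xi_{h(\tau)}$. Use a fixed default action at every other subgame infoset. This draft $x$ satisfies all subgame trigger constraints and gains at least $\Delta$.

**The repair.** Call a subgame infoset $I$ of $P_i$ *off track* if $x_i$ does not play $\sigma(I)$. In that case, let $J$ be the first infoset of $P_i$ on the way to $I$ whose recommendation does not lead toward $I$. The *record* $\kappa$ at $I$ consists of those recommendations in the view that were made in the trunk or no later than $J$. For leaves $z$ below $I$, put

$$W_\kappa(z)=\Pr[\text{the draft agrees with }\kappa\text{ and }x_{-i}\text{ plays }\sigma_{-i}(z)].$$

Among the pure continuations of $P_i$ from $I$, maximize the sum of $W_\kappa(z)u_i(z)$ over the leaves that the continuation allows. Use backward induction with fixed tie-breaking, and replace the draft action at $I$ by the optimal one. Doing this at every off-track infoset defines $\pi^*$.

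The repair changes no trunk action and no record. It also leaves the sequences played by each player unchanged. Hence it preserves the welfare, the events $R_I$, and the weights $W_\kappa$.

To compute $W_\kappa(z)$, condition on the exit $h(\tau)$. Each term is a blueprint probability that listed trunk infosets receive listed actions, multiplied by a probability about the draft in the subgame of $z$. The second factor is read from the decomposition of $\xi_h$ and the defaults if $h$ is in that subgame, and from the defaults alone otherwise. So the repair takes polynomial time and uses only the linear program of the subgame entered.

**Incentives in subgames.** Suppose the view $o$ shows that $I$ is off track. Every recommendation in $o$ outside the record is a function of the record. So is every later recommendation, because later infosets have the same record. The player thus learns nothing beyond $\kappa$, and obeying is the continuation that is optimal for $W_\kappa$.

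Suppose instead that $I$ is on track and $a$ is recommended. If the player disobeys at $I$, all later infosets have record $o$, so later recommendations reveal nothing. The deviation amounts to a fixed continuation, and the constraint of the trigger $(I,a)$ applies. In both cases $\delta(\pi^*;I,o)\le0$.

**Damping.** Algorithm 1 implements $\pi=(1-\lambda)\pi_0+\lambda\pi^*$, which gains at least $\lambda\Delta$. Its first step is carried out by sampling a blueprint component from the posterior given $\tau$.

Fix $(I,o)$ and a deviation that disobeys there. Its expected gain on the event "$R_I$ holds and the view is $o$" is linear in the distribution. If $I$ is in a subgame, this quantity is nonpositive under both $\pi_0$ and $\pi^*$, and so under $\pi$.

If $I$ is in the trunk, the event depends only on $\tau$ and has the same probability under both distributions. The conditional gain is at most $-s$ under $\pi_0$ and at most $1$ under $\pi^*$. Under $\pi$ it is therefore at most $-(1-\lambda)s+\lambda=\varepsilon$. ∎

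## E Proof of Theorem 4

We use the PCP theorem in the following form (Arora et al. 1998; see also Feige 1998). For some constant $\gamma>0$, it is NP-hard to distinguish satisfiable CNF formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses. This holds when every clause has exactly three distinct variables.

The construction builds on the satisfiability game of von Stengel and Forges (2008), with deviations in place of chance moves. The complementary acceptance conditions come from set cover reductions such as Feige's (1998). Recursion along a tree appears in Halperin and Krauthgamer (2003).

**Challenges.** A *challenge* of depth $d$ is a complete binary tree with $d$ levels. Each node is labeled by a triple $(C,v,b)$, where $C$ is a clause, $v$ is a variable of $C$, and $b$ is a bit. Starting at the root, $P_1$ repeatedly chooses a side.

- If he goes left, $P_2$ is asked for a satisfying assignment of $C$. It is accepted if it gives $v$ the value $b$.
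- If he goes right, $P_2$ is asked for the value of $v$. It is accepted if it is $1-b$.

After an accepted answer, play moves to the corresponding child. $P_1$ loses at the first rejection and wins after $d$ acceptances. He observes everything, while $P_2$ sees only her questions and answers.

**Lemma 2.** *Suppose every assignment violates at least a fraction $\gamma$ of the clauses. Let $w_d$ be the maximum, over pure strategies of $P_2$, of the fraction of depth-$d$ challenges that $P_1$ can win. Then $w_d\le6/(\gamma d)$ for all $d\ge1$.*

*Proof.* Put $w_0=1$ and $w=w_{d-1}$. Fix a strategy of $P_2$ and draw a challenge uniformly. Condition on the root label, and let $N$ be the number of its two questions whose answers would be accepted. The two subtrees are independent, and the continuation strategy of $P_2$ after each question is fixed. So $P_1$ can win with probability at most $1-(1-w)^N$.

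If the answers to $C$ and $v$ agree on $v$, then $N=1$ and the bound is $w$. If they disagree, then $N$ is $0$ for one value of $b$ and $2$ for the other. The average bound is then $w-w^2/2$.

The first-round answers to variables form an assignment. Each clause that it violates causes a disagreement on at least one of its three variables. Disagreement therefore has probability at least $\gamma/3$, and

$$w_d\le w-\gamma w^2/6.$$

Either $w_d=0$ or $1/w_d\ge1/w_{d-1}+\gamma/6$. The claim follows by induction. ∎

**The game.** Choose a constant $d$ such that $\omega=6/(\gamma d)$ satisfies $\omega<1$ and

$$\frac{s+\varepsilon}{1+s-\omega}\le\lambda+\eta.$$

At the root, $P_1$ chooses *main* or a depth-$d$ challenge $\theta$. After choosing $\theta$, he picks *in* or *out* at an infoset $I_\theta$. This completes the trunk. The subgame begins with one infoset of $P_2$, shared by all branches, where she chooses *old* or *new*. The payoffs of $P_1$ are as follows.

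| | *old* | *new* |
|---|---|---|
| *main* | $1$ | $1$ |
| *out* | $0$ | $1$ |
| *in* | $s$ | play $\theta$, with $1$ for a win and $0$ for a loss |

After *main*, $P_1$ also says *yes* or *no* without seeing the choice of $P_2$. She receives $1$ after (*main*, *new*, *yes*) and $0$ at every other leaf. Since $d$ is constant, the game has polynomial size and constant depth.

The blueprint recommends *main*, *in*, *old* and *no*, with arbitrary fixed actions inside the challenges. Exploitability is $s-1\le-s$ at the root and $-s$ at each $I_\theta$. Against *no*, $P_2$ cannot gain, and $P_1$ is indifferent between *yes* and *no*. Inside the challenges $R_I$ never holds. So the blueprint is a BCE with margin $s$ and welfare $1$.

**Satisfiable formulas.** Recommend *new* and *yes*. Let $P_2$ answer according to a satisfying assignment, and always recommend to $P_1$ the side that will be accepted. From every infoset where $R_I$ holds, its owner obtains the maximum payoff $1$ by obeying. This is a deterministic BCE refinement with welfare $2$, so it gains $1$.

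**Formulas far from satisfiable.** Let $\pi$ be an $\varepsilon$-safe refinement, and put $p=\Pr[\textit{new}]$. Its welfare gain is at most $p$. At each $I_\theta$, the view is deterministic and $R_{I_\theta}$ holds surely. Playing *out* earns $p$, while obeying earns at most

$$(1-p)s+\Pr[\textit{new}\text{ is recommended and $P_1$ can win $\theta$ against }x_2].$$

Average over $\theta$ and apply Lemma 2 to each $x_2$. Safety gives $p-(1-p)s-p\omega\le\varepsilon$, so

$$p\le\frac{s+\varepsilon}{1+s-\omega}\le\lambda+\eta.$$

Finally, suppose a polynomial-time $\varepsilon$-safe resolver guarantees the share $\lambda+2\eta$. Its gain is at least $\lambda+2\eta$ in the first case and at most $\lambda+\eta$ in the second. Estimating its welfare from $O(1/\eta^2)$ simulated plays separates the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
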